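\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Refresh}{\mathsf{Refresh}}

\title{A Sharp Threshold for Supervised Distributed Computing\\ with Linearly Many Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In supervised distributed computing, a reliable supervisor that never handles data schedules an acyclic graph of $n$ verifiable tasks on randomly sampled workers, each of which is adversarial with probability at most $\beta$. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann tolerate every constant $\beta<1$ using $\Theta(n\log n)$ assignments of workers to tasks. We determine when the logarithm can be avoided.

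Suppose that a worker may be given up to $b$ tasks in each of up to $r$ rounds, for constants $b$ and $r$. We prove that $O(n)$ assignments suffice for all task graphs if and only if
\[
\beta<1-(b+1)^{-r}.
\]
At and above this threshold, every supervisor needs $\Omega(n\log n)$ assignments, even on a path. In the original setting $b=r=1$, the known algorithm is therefore optimal in this measure whenever $\beta\ge1/2$. On the other hand, for every constant $\beta<1$, the logarithm disappears once a worker may check the outputs of a suitable constant number of tasks. At distance $\eps$ below the threshold, the optimal number of assignments for a path is $\Theta(n\log(2+\min\{n,1/\eps\}))$.

Our linear schedules take $O(n)$ rounds, which for $b=r=1$ and constant $\beta>0$ is unavoidable in the worst case. The supervisor's local computation is polynomial for $r=1$ and may be exponential for $r\ge2$.
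\end{abstract}

\section{Introduction}

A master that checks every result returned by untrusted volunteers soon becomes the bottleneck of its own computation. The supervised paradigm of Augustine, Scheideler and Werthmann~\cite{ASW} avoids this. Workers pass outputs directly to each other and verify what they receive, while a supervisor only decides who works on which task and who talks to whom.

Verification makes wrong outputs harmless, but it does not help against \emph{withheld} outputs. If one worker claims to have sent an output and another claims that nothing arrived, the supervisor cannot tell who is lying. When most workers are adversarial, it cannot take a majority vote either. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann~\cite{AHKSW} overcome this by giving every task $\Theta(\log n)$ workers, on a timetable that does not depend on any complaints. Their supervisor thus makes $\Theta(n\log n)$ assignments, although one of their stated goals is a supervisor whose communication is linear in the size of the task graph.

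In their algorithm, each worker sees the computation at a single task and at a single moment. This suggests the following question.
\begin{quote}
\emph{How much of the computation must one worker see for the reports of a mostly adversarial crowd to save the logarithmic factor?}
\end{quote}
We show that a constant number of tasks is enough, and we determine the constant exactly. We first fix the model and review earlier work.

\subsection{Model}

We use the model of~\cite{AHKSW} and add two parameters that limit the use of each worker. The computation is a directed acyclic \emph{task graph} $G=(V,E)$ with $n$ tasks and indegree at most $d$. Executing a task requires the outputs of all its predecessors. \emph{Initial} tasks have no predecessors and take their input from a \emph{source}. \emph{Final} tasks have no successors, and the computation is finished when a \emph{target} has all their outputs. The source, the target and the supervisor are reliable. Every task has one correct output, which a recipient can verify.

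\subsubsection{Workers and Adversary}

The supervisor can sample fresh workers. Conditioned on the past, a sampled worker is adversarial with probability at most $\beta$, and $\beta$ is known. The type of a worker shows only through its behavior. One adversary controls all adversarial workers. It knows the entire current state, including the input and hence all outputs, but it does not know future samples. Honest workers follow the protocol and keep their outputs for as long as the supervisor needs them.

\subsubsection{Assignments}

Time proceeds in synchronous rounds. At the start of a round, the supervisor makes \emph{assignments}, each consisting of a worker $w$ and a task $v$. For this assignment, it may \emph{introduce} $w$ to workers that were assigned to $v$ or to a predecessor of $v$ in earlier rounds, and to the source if $v$ is initial. An honest worker that is introduced to $w$ sends it the output of the task in question, provided that it holds this task. The worker $w$ \emph{holds} $v$ once it has received the correct output of $v$ or has executed $v$ under such an assignment. What is obtained under one assignment can be used for another from the next round on.

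Workers of final tasks can be introduced to the target, which tells the supervisor which outputs it has. Honest parties obtain outputs in no other way. Messages that do not carry outputs are unrestricted.

\begin{definition}[$(b,r)$-Schedule]
A protocol is a \emph{$(b,r)$-schedule} if every worker gets assignments in at most $r$ rounds, and at most $b$ assignments in each of them. The rounds need not be consecutive, and all choices may be adaptive and randomized.
\end{definition}

Keeping and forwarding an output does not count as an assignment, but a second attempt at the same task does. The scheduling algorithms of~\cite{ASW,AHKSW} are $(1,1)$-schedules.

\subsubsection{Cost and Notation}

Our main cost measure is the number of assignments, which equals the number of workers used up to a factor of $br$. Throughout, $b,r\ge1$ are fixed, hidden constants depend only on $b$ and $r$ unless stated otherwise, and $\log$ has base two. We write
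\[
s=(b+1)^r,\qquad \beta^*=1-1/s,\qquad \eps=\max\{0,\beta^*-\beta\},\qquad \Lambda=2+\min\{n,1/\eps\},
\]
with $1/0=\infty$.

\section{Related Work}

The first supervised algorithms~\cite{ASW} roll the computation back whenever a worker complains. They achieve linear cost on paths for $\beta\le1/12$, and they handle general graphs when $\beta$ is roughly below the inverse square of the degree. The closest work to ours is~\cite{AHKSW}. Its main algorithm tolerates every constant $\beta<1$ with $O(n\log n)$ assignments, $n(1+o(1))$ expected executions by honest workers, and a runtime close to the depth of $G$. Its appendix shows that the rollback algorithm for paths takes about $n/(1-2\beta)$ rounds for $\beta<1/2$ and exponential time for $\beta>1/2$. That negative result concerns one algorithm, and it leaves open what other supervisors can do. Konwar, Rajasekaran and Shvartsman~\cite{KRS} prove that a logarithmic overhead is necessary in a different model, in which a master must infer the results of independent tasks from unverified answers.

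The difficulty of attributing withheld data to a culprit is familiar from the data availability problem for blockchains~\cite{ASB}. Our lower bound turns it into a quantitative statement. Its starting point, an adversary that makes all answers look equally plausible, is the symmetrization argument from list decoding over adversarial channels (see, e.g.,~\cite{Hughes}). List decoding has also been used to pass the unique decoding barrier in interactive communication~\cite{GH}.

Our algorithms use tools from online learning. Weighted hypotheses are standard in searching with lies~\cite{Pelc} and in interactive learning~\cite{EK}, also for moving targets~\cite{EKMS}. Our first rule combines the halving algorithm~\cite{Littlestone} with the weight sharing of Herbster and Warmuth~\cite{HW98}. Our second rule is a perceptron~\cite{Novikoff} that uses projections to follow a moving target, as in~\cite{HW01}. The algorithmic contribution here is the reduction of supervised scheduling to such a learning problem, with only $O(n)$ moves of the target and only constantly many tasks per worker.

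\subsection{Our Contributions}

We show that $\beta^*=1-(b+1)^{-r}$ is the exact threshold for a linear number of assignments.
\begin{itemize}
\item For every constant $\beta<\beta^*$, every task graph has a $(b,r)$-schedule with $O(n)$ assignments and $O(n(d+1))$ introductions, where the constants also depend on $\beta$ (Theorem~\ref{thm:upper}). The bound on the assignments is independent of the degree, and $G$ need not be leveled.
\item For $\beta\ge\beta^*$, every $(b,r)$-schedule for a path needs $\Omega(n\log n)$ assignments (Theorem~\ref{thm:lower}). This includes the critical value itself.
\item For $\beta\le\beta^*$, the optimal expected number of assignments for a path is $\Theta(n\log\Lambda)$ (Theorems~\ref{thm:path} and~\ref{thm:lower}). For $b=r=1$, the overhead $1/(1-2\beta)$ of~\cite{AHKSW} can thus be replaced by its logarithm as $\beta$ approaches $1/2$.
\end{itemize}
In particular, $O(n)$ assignments are possible for \emph{every} constant $\beta<1$ with a polynomial-time supervisor, by taking $r=1$ and $b=\lfloor1/(1-\beta)\rfloor$. Adaptivity reduces the number of tasks per worker exponentially, although our supervisor may then need exponential local time. If $99\%$ of the workers are adversarial, it is necessary and sufficient to allow a worker $100$ tasks at once, or $7$ tasks one after another.

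Unlike the algorithm of~\cite{AHKSW}, our schedules are essentially sequential and take $O(n)$ rounds. In the original setting this cannot be avoided in general: for every constant $\beta>0$, a $(1,1)$-schedule with $O(n)$ assignments needs $\Omega(n)$ rounds on a star (Theorem~\ref{thm:star}). We do not optimize the load on the source and the target, or the constant factor in the number of executions.

\section{Linear Schedules below the Threshold}

Consider first the rule of discarding both the accuser and the accused after every complaint, as in the path algorithm of~\cite{ASW} and in player elimination~\cite{HMP}. Every discarded pair contains an adversarial worker, so this rule makes progress if $\beta<1/2$. An adversarial majority, however, can afford to trade one worker for one.

A vote among mostly adversarial workers cannot identify the truth, but it can exclude a falsehood. Suppose that $M$ workers each choose one of $s$ answers, and that more than $M/s$ of them choose the true one. Then the \emph{least} popular answer is false. We show that a constant number of such exclusions per task is enough to steer the computation. In this section, we assume $\beta<\beta^*$ unless stated otherwise.

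\subsection{Algorithm Description}

Let $k\ge b$ be a constant to be fixed later, and let $M=\lceil k/\eps^2\rceil$. For every task $v$, the supervisor keeps a \emph{committee} $H(v)$ of at most $k$ workers, which is initially empty. A non-final task $v$ is \emph{lost} if no honest member of $H(v)$ holds it. A final task is \emph{lost} if the target does not have its output. Let $Z$ be the set of lost tasks, so that initially $Z=V$. The supervisor knows which final tasks are in $Z$, but not which others. We call subsets of $V$ \emph{hypotheses}.

\paragraph{Refreshing a task.} For a set $A$ of workers previously assigned to $v$, the operation $\Refresh(v,A)$ assigns $k$ fresh workers to $v$. They are introduced to $A$, to $H(v)$, and to the committees of all predecessors of $v$ (or to the source). Each of them adopts a correct output of $v$ if it receives one, and otherwise executes $v$ if it can. If it cannot, it names one predecessor whose correct output did not arrive. The $k$ workers become the new $H(v)$, and if $v$ is final they are introduced to the target. The operation returns the set $R$ of named predecessors, so $|R|\le k$.

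\paragraph{Test trees.} A \emph{test tree} is a complete $(b+1)$-ary tree of depth $r$ in which every inner node is labeled with a sequence $(u_1,\dots,u_b)$ of distinct non-final tasks. A hypothesis $Y$ moves from such a node to child $i$ if $u_i$ is the first task of the sequence that lies in $Y$, and to child $0$ if there is no such task. The hypotheses that reach a leaf form its \emph{cell}. A test tree has $s$ cells and mentions at most $s-1$ tasks.

\paragraph{Steps.} The supervisor performs \emph{steps} until the target has all final outputs. Each step refreshes a set $Q$ of at most $s-1$ tasks and \emph{excludes} a family $\cX$ of hypotheses. There are two kinds of steps.
\begin{enumerate}
\item A \emph{work step} at $v$ calls $\Refresh(v,\emptyset)$ and obtains $R$. It excludes
\[
\cX=\{Y: v\in Y,\ Y\cap R=\emptyset\}.
\]
\item A \emph{test step} sends $M$ fresh workers, the \emph{testers}, down a test tree in $r$ rounds. A tester at a node labeled $(u_1,\dots,u_b)$ is assigned to these tasks and is introduced to $H(u_i)$ for each $u_i$. It executes nothing. It reports the first $i$ for which no correct output of $u_i$ arrived, or $0$ if all arrived, and moves to that child. A missing or malformed report counts as $0$.

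The step excludes the cell $\cX$ of a leaf reached by at most $M/s$ testers. It then calls $\Refresh(u,A_u)$ once for each task $u$ in the tree, where $A_u$ is the set of testers that were assigned to $u$.
\end{enumerate}
This is a $(b,r)$-schedule, and no worker executes more than one task. It remains to give a \emph{selection rule} that chooses the next step. We give one for all $b$ and $r$ in Section~\ref{sec:weights}, and a faster one for $r=1$ in Section~\ref{sec:fast}.

\subsection{Preliminaries for the Analysis}

\begin{lemma}[Refreshing]\label{lem:refresh}
$\Refresh(v,A)$ changes the status of no task other than $v$. If one of its $k$ workers is honest, then the following hold.
\begin{enumerate}
\item[(i)] If $v$ was not lost, or an honest member of $A$ held $v$, then $v$ is not lost afterwards.
\item[(ii)] If $v$ is lost afterwards, then $R$ contains a lost task.
\end{enumerate}
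\end{lemma}
\begin{proof}
The first claim is immediate. Let $w$ be an honest new worker. If $w$ holds $v$ at the end, then $v$ is not lost. For (i), either $v$ is final and the target already has its output, or an honest member of $H(v)\cup A$ sends the output to $w$. For (ii), $w$ does not hold $v$, so it names a predecessor $u$ whose output did not arrive. Then no honest member of $H(u)$ holds $u$.
\end{proof}

\begin{definition}[Good and Quiet Steps]
A step is \emph{good} if each committee it samples has an honest member and, for a test step, more than $M/s$ testers are honest. Otherwise it is \emph{bad}. A step is \emph{quiet} if it is good and leaves $Z$ unchanged. Among the first $t$ steps, let $J_t$ be the number of bad steps and $L_t$ the number of steps that are not quiet.
\end{definition}

The adversary can split the honest testers by giving a lost output to only some of them. The refreshes at the end of the step make this costly, because the task is then no longer lost.

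\begin{lemma}[Exclusion or Progress]\label{lem:steps}
The following hold for every selection rule and every adversary.
\begin{enumerate}
\item[(i)] In a quiet step, $Z\notin\cX$.
\item[(ii)] $L_t\le n+sJ_t$.
\item[(iii)] Conditioned on the past, a step is bad with probability at most $se^{-k/s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a work step, this is Lemma~\ref{lem:refresh}(ii). In a test step, an honest tester receives the output of each of its tasks that is not lost. If it received the output of a lost task, that task would leave $Z$ by Lemma~\ref{lem:refresh}(i), and the step would not be quiet. So all honest testers follow the path of the hypothesis $Z$. Its leaf is reached by more than $M/s$ testers and is not excluded.

(ii) By Lemma~\ref{lem:refresh}(i), a good step adds nothing to $Z$. Hence a good step that is not quiet decreases $|Z|$. A bad step increases $|Z|$ by at most $s-1$. Since $|Z|=n$ initially, $L_t-J_t\le n+(s-1)J_t$.

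(iii) Each of at most $s-1$ committees lacks an honest member with probability at most $\beta^k\le e^{-k/s}$. The number of honest testers stochastically dominates $\mathrm{Bin}(M,1/s+\eps)$. By Hoeffding's inequality, it is at most $M/s$ with probability at most $e^{-2\eps^2M}\le e^{-k/s}$.
\end{proof}

A selection rule therefore only has to ensure that a constant fraction of its steps are not quiet.

\begin{lemma}[Termination]\label{lem:termination}
Suppose that a selection rule guarantees $t\le KL_t$ whenever step $t$ takes place, where $K\ge1$ is bounded by a polynomial in $k$ that depends only on $b$ and $r$. Then, for a sufficiently large constant $k$, the number of steps is $O(n)$ in expectation and with probability $1-e^{-\Omega(n)}$. This remains true if the bound of Lemma~\ref{lem:steps}(iii) is doubled.
\end{lemma}
\begin{proof}
Choose $k$ so that $2se^{-k/s}\le1/(4Ks)$. If step $t\ge2Kn$ takes place, then $t\le K(n+sJ_t)$, and hence $J_t\ge t/(2Ks)$. Counting steps after termination as good, $J_t$ is stochastically dominated by $\mathrm{Bin}(t,1/(4Ks))$. By Hoeffding's inequality, step $t$ takes place with probability at most $\exp(-t/(8K^2s^2))$.
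\end{proof}

The next three subsections prove the following theorem.

\begin{theorem}[Linear Schedules]\label{thm:upper}
Let $\beta<\beta^*$. Every task graph with $n$ tasks and indegree at most $d$ has a $(b,r)$-schedule that, against every adversary, finishes with $O(n/\eps^2)$ assignments, $O(n(d+1/\eps^2))$ introductions, $O(n)$ executions by honest workers, and $O(n)$ rounds. For $r=1$, the supervisor's local computation takes time $O(n(\log n+d+1/\eps^2))$. All bounds hold in expectation and with probability $1-e^{-\Omega(n)}$.
\end{theorem}

\subsection{Selecting Steps in the General Case}\label{sec:weights}

Set
\[
\theta=\frac1{4k},\qquad c=\frac{\theta^{br}}2,\qquad \lambda=\frac{c}{2^s}.
\]
The supervisor keeps a weight $\mu(Y)\ge0$ for every hypothesis $Y$. Initially $\mu(V)=1$ and all other weights are zero. Let $W$ be the total weight. For a family $\cC$ of positive weight, define
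\[
\pi_\cC(v)=\frac{\mu(\{Y\in\cC:v\in Y\})}{\mu(\cC)}.
\]
A task $v$ \emph{splits} $\cC$ if $\theta\le\pi_\cC(v)\le1-\theta$. All hypotheses of positive weight will agree with $Z$ on the final tasks, so a final task never splits a family.

The supervisor tries to build a test tree from the root down, starting with the family of all hypotheses. At an inner node with family $\cC_0$, it does the following for $i=1,\dots,b$. It picks a task $u_i$ that splits $\cC_{i-1}$, sets $\cC_i=\{Y\in\cC_{i-1}:u_i\notin Y\}$, and gives $\cC_{i-1}\setminus\cC_i$ to child $i$. Child $0$ gets $\cC_b$.
\begin{itemize}
\item If the tree can be completed, the supervisor performs a test step with it.
\item Otherwise, it has met a family $\cC$ that no task splits. It performs a work step at the first task $v$, in a fixed topological order, with $\pi_\cC(v)>1-\theta$. Such a task exists because every lost final task $f$ has $\pi_\cC(f)=1$.
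\end{itemize}
After a step that refreshes $Q$ and excludes $\cX$, the new weights are
\begin{equation}\label{eq:update}
\mu'(Y)=\one[Y\notin\cX]\,\mu(Y)+\lambda\sum_{Y':\,Y'\triangle Y\subseteq Q}\mu(Y'),
\end{equation}
except that $\mu'(Y)=0$ if $Y$ disagrees with the new lost set on a final task.

\begin{lemma}[Excluded Weight]\label{lem:excluded}
In every step, whatever the workers report, $\mu(\cX)\ge cW$.
\end{lemma}
\begin{proof}
Every family in the construction results from at most $br$ splits, so it has weight at least $\theta^{br}W$. This proves the claim for a test step. In a work step, every predecessor $u$ of $v$ has $\pi_\cC(u)\le1-\theta$ by the choice of $v$. Since $u$ does not split $\cC$, we get $\pi_\cC(u)<\theta$. As $|R|\le k$,
\[
\mu(\cX)\ge\Bigl(\pi_\cC(v)-\sum_{u\in R}\pi_\cC(u)\Bigr)\mu(\cC)\ge(1-\theta-k\theta)\,\mu(\cC)\ge\tfrac12\theta^{br}W.\qedhere
\]
\end{proof}

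The sum runs only over the predecessors that were named. This is why the degree of $G$ plays no role.

\begin{lemma}[Progress of the Weight Rule]\label{lem:weights}
The rule guarantees $t\le(2/c)\ln(1/\lambda)\cdot L_t$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:update} over $Y$ and using Lemma~\ref{lem:excluded} gives
\[
W'\le(1-c+\lambda2^{s-1})W=(1-c/2)W.
\]
Let $Z$ and $Z'$ be the lost sets before and after a step. Since $Z\triangle Z'\subseteq Q$, we always have $\mu'(Z')\ge\lambda\mu(Z)$. In particular, the total weight stays positive. In a quiet step, $Z'=Z\notin\cX$, so $\mu'(Z')\ge\mu(Z)$. The true hypothesis starts with weight $1$. After $t$ steps, therefore,
\[
\lambda^{L_t}\le\mu(Z)\le W\le e^{-ct/2}.\qedhere
\]
\end{proof}

\subsection{Selecting Steps Efficiently for One-Round Workers}\label{sec:fast}

For $r=1$, one bounded counter per task can replace the weights. Keep $\theta=1/(4k)$, and let $\gamma=\theta^{2b}/2$ and $\eta=\gamma/(k+1)$. Let $z\in\{0,1\}^V$ be the indicator vector of $Z$. The supervisor keeps a vector $x\in[0,1]^V$ that agrees with $z$ on the final tasks and is initially all ones. For $1\le i\le b$, \emph{band} $i$ is the set of tasks $u$ with $\theta^{2i}\le x_u<\theta^{2i-1}$. No final task lies in a band.

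Every step yields a task $v$ and a set $R$ of at most $k$ other tasks.
\begin{itemize}
\item If some band $i$ is empty, let $v$ be the first task in topological order with $x_v\ge\theta^{2i-1}$. It exists because some final task is lost. Perform a work step at $v$, and let $R$ be the returned set.
\item Otherwise, pick a task $y_i$ from each band $i$, and let $y_0$ be a lost final task. Perform a test step whose root is labeled $(y_b,\dots,y_1)$. If the excluded cell says that $y_i$ is the first lost task of this sequence, use this index $i$. If it says that none is lost, let $i=0$. Set $v=y_i$ and $R=\{y_j:j>i\}$.
\end{itemize}
Let $g$ be the vector with entry $1$ at $v$, entries $-1$ on $R$, and zeros elsewhere. The supervisor replaces $x$ by $x-\eta g$, truncates every coordinate to $[0,1]$, and sets the coordinates of the final tasks to their true values.

\begin{lemma}[Progress of the Counter Rule]\label{lem:counters}
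The rule guarantees $t\le\bigl(1+3k(k+1)/\gamma^2\bigr)L_t$.
\end{lemma}
\begin{proof}
We first show that $g\cdot x\ge\gamma$ before the update. In a work step, every predecessor $u$ of $v$ has $x_u<\theta^{2i}$ because band $i$ is empty. Hence $g\cdot x\ge\theta^{2i-1}(1-k\theta)\ge\gamma$. In a test step,
\[
g\cdot x\ge\theta^{2i}-\sum_{j>i}\theta^{2j-1}\ge\theta^{2i}\Bigl(1-\frac{\theta}{1-\theta^2}\Bigr)\ge\gamma.
\]
In a quiet step we have $Z\notin\cX$. In both cases, this means that $v$ is not lost or some task of $R$ is lost. So $g\cdot z\le0$.

Let $\Phi=\|x-z\|_2^2$, which is initially zero. Truncating a coordinate, or setting it to its true value, does not increase $\Phi$. A quiet step therefore changes $\Phi$ by at most
\[
-2\eta\,g\cdot(x-z)+\eta^2\|g\|_2^2\le-2\eta\gamma+\eta^2(k+1)=-\frac{\gamma^2}{k+1}.
\]
Any other step changes $x$ and $z$ only on $\{v\}\cup R\cup Q$, so it increases $\Phi$ by at most $1+k+b\le3k$. Since $\Phi\ge0$, we get $(t-L_t)\gamma^2/(k+1)\le3kL_t$.
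\end{proof}

\subsection{Correctness and Cost}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the counter rule if $r=1$, and the weight rule otherwise. The factors in Lemmas~\ref{lem:weights} and~\ref{lem:counters} are polynomially bounded in $k$. By Lemma~\ref{lem:termination}, there are $O(n)$ steps for a constant $k$ that depends only on $b$ and $r$. The schedule stops only when the target has verified all final outputs.

A step takes $O(1)$ rounds and causes at most $sk$ executions by honest workers. It makes at most $brM+sk=O(1/\eps^2)$ assignments. A tester needs at most $brk$ introductions, and a new committee member needs at most $M+k(d+1)+2$. This gives $O(d+1/\eps^2)$ introductions per step.

In the counter rule, $1/\eta$ is a constant integer and every coordinate of $x$ is a multiple of $\eta$. For each possible value, store the tasks with that value in a search tree ordered topologically. Selecting a step and updating $x$ then take time $O(\log n)$.
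\end{proof}

\subsection{Improved Bound for Paths}

On a path, the cost of a test step can be spread over many tasks.

\begin{theorem}[Paths near the Threshold]\label{thm:path}
For every $\beta\le\beta^*$, the path with $n$ tasks has a $(b,r)$-schedule with $O(n\log\Lambda)$ assignments and $O(n)$ rounds in expectation.
\end{theorem}
\begin{proof}
Suppose first that $1/\eps^2>n$, so that $\log\Lambda=\Theta(\log 2n)$. Go along the path, assign $\lceil s\ln 2n\rceil$ fresh workers to each task, and introduce them to all workers of the previous task. With probability at least $1/2$, every task gets an honest worker and the target receives the output. Repeat until it does.

Otherwise, let $h=\lceil1/\eps^2\rceil\le n$. Call every $h$-th task and the last task a \emph{checkpoint}. Run the schedule of Theorem~\ref{thm:upper} on the path of the $\lceil n/h\rceil$ checkpoints, with the following change to $\Refresh(v,A)$. The operation first goes through the tasks between the previous checkpoint $u$ and $v$. Each of them gets $k+\lceil s\ln h\rceil$ fresh workers, who are introduced to the workers of the preceding task, starting from $H(u)$. The new committee of $v$ is introduced to the last of these groups, and to $H(v)$ and $A$ as before. The operation returns $R=\{u\}$. For the first checkpoint, the source takes the place of $H(u)$, and $R=\emptyset$.

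For a step to be good, we now also require an honest worker in each intermediate group. Under this condition Lemma~\ref{lem:refresh} still holds: if $u$ is not lost, or $v$ is the first checkpoint, then each group in turn gets an honest holder, and so does $H(v)$. The new condition fails with probability at most $h\beta^{k+s\ln h}\le e^{-k/s}$ per refresh. So the bound of Lemma~\ref{lem:steps}(iii) at most doubles, and Lemma~\ref{lem:termination} gives $O(n/h)$ expected steps. Each step takes $O(h)$ rounds and $O(M+h\log 2h)=O(h\log\Lambda)$ assignments.
\end{proof}

\section{Infeasibility Results}

We now show that neither the threshold nor the bound for paths can be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $C=C(b,r)$ with the following property. For all $n$ and $\beta<1$, there is an adversary against which every $(b,r)$-schedule for the path with $n$ tasks finishes within $t$ assignments with probability at most $Ct/(n\log\Lambda)$. In particular, the expected number of assignments is $\Omega(n\log\Lambda)$, which is $\Omega(n\log n)$ for $\beta\ge\beta^*$.
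\end{theorem}

At $\beta=\beta^*$, the adversary has just enough workers to make all reports uniformly random. If it did only this, however, the supervisor could work out exactly how far the computation has advanced. The adversary therefore also feigns progress at a few random tasks. These tasks are too rare to affect the statistics of the reports noticeably, but so frequent that the supervisor has to spend many workers on most tasks in order to get past them.

\subsection{The Frontier Game}

Number the tasks $1,\dots,n$, and regard the input as output $0$. Let $\sigma=b+1$ and $p=(1/s+\eps)^{1/r}$. A \emph{noise value} is $0$ with probability $p$, and otherwise uniform in $\{1,\dots,b\}$. We have $\eps=p^r-\sigma^{-r}\ge\sigma^{1-r}(p-1/\sigma)$. Hence the total variation distance between a noise value and a uniform element of $\{0,\dots,b\}$ is
\begin{equation}\label{eq:tv}
p-1/\sigma\le s\eps.
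\end{equation}

\begin{definition}[Frontier Game]
Let $T\ge1$ be an integer and $q=T^{-3/4}$. The hidden state consists of an integer $F$, the \emph{frontier}, and a mode, which is \emph{free} or \emph{blocked}. Initially $F=0$. The moves are grouped into \emph{epochs} of $T$ moves, and the mode is set to free at the start of each epoch.

In move $t$, a player chooses a set $X_t$ of at most $b$ integers and receives an answer $a_t\in\{0,\dots,b\}$. Let $o_t(j)=|\{v\in X_t:v\le j+1\}|$, and let $e_t$ be a fresh noise value.
\begin{enumerate}
\item If $e_t=0$, then $a_t=o_t(F)$. If moreover $F+1\in X_t$, then $F$ increases by one, and the mode becomes blocked with probability $q$ and free otherwise.
\item If $e_t\ne0$, the state does not change. If the mode is blocked and $F+1\in X_t$, then $a_t$ is uniform in $\{0,\dots,b\}$. Otherwise, $a_t=(o_t(F)+e_t)\bmod\sigma$.
\end{enumerate}
We write $F_t$ for the frontier after $t$ moves.
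\end{definition}

\begin{lemma}[Simulation]\label{lem:simulation}
For every $T$ there is an adversary with the following property. For every $(b,r)$-schedule for the path, there is a player such that, for all $t$, the schedule finishes within $t$ assignments with probability at most $\Pr[F_t\ge n]$.
\end{lemma}
\begin{proof}
Give each sampled worker $r$ independent noise values, and let it be honest if and only if all of them are zero. This has probability $p^r\ge1-\beta$. (If the sampler produces more adversarial workers, the surplus behaves honestly.) A \emph{move} consists of a worker and the nonempty set of tasks it gets in one round. Order the moves by round, and by a fixed rule within a round. The $i$-th move of a worker uses its $i$-th noise value.

The answers define an \emph{apparent execution}. In it, all workers follow the protocol, but some messages that carry outputs are dropped. Every output sent to the target is dropped. An output sent for an assignment $v\in X_t$ of move $t$ is dropped if the rank of $v$ in $X_t$, in increasing order, exceeds $a_t$. All other messages arrive.

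The player chooses the sets that the supervisor chooses in the apparent execution, and continues arbitrarily if the supervisor makes no further assignments. These choices depend only on earlier answers and on the coins of the protocol. Every move uses a noise value that the game has not inspected before, so this is a play of the frontier game.

In the real execution, the adversarial workers send exactly those of their messages that arrive in the apparent execution. We claim that, as long as $F<n$, all honest parties have the same view in both executions and possess no output of index greater than $F$. We argue by induction over the moves. For the views, it suffices to check that every dropped message to an honest party has an adversarial sender.

Consider a move $t$ of an honest worker, and let $F$ be the frontier before it. Then $e_t=0$ and $a_t=o_t(F)$, so messages are dropped only for assignments $v\ge F+2$. They carry outputs of index at least $F+1$, so their senders are adversarial. The worker receives or computes only outputs of index at most $F+1$. It obtains output $F+1$ only if $F+1\in X_t$, and in that case the frontier increases. Finally, a dropped message to the target carries output $n$, so its sender is adversarial while $F<n$.

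This proves the claim, and so the schedule cannot finish before $F=n$. The lemma follows because every move contains an assignment and the frontier never decreases.
\end{proof}

This adversary never sends a wrong output. Digests of outputs, or proofs of correct execution sent to the supervisor, therefore do not help against it.

\subsection{The Speed of the Frontier}

\begin{lemma}[Progress per Epoch]\label{lem:epoch}
Let $T\ge2$, and suppose that the noise values are uniform in $\{0,\dots,b\}$. For every player, and conditioned on the entire past, the expected increase of the frontier in an epoch is $O(T/\log T)$.
\end{lemma}
\begin{proof}
Fix the past and the player's coins. Renumber moves and integers so that the epoch consists of moves $1,\dots,T$ and starts with $F=0$. Then $X_t$ is a function of $a_1,\dots,a_{t-1}$.

\emph{Densities.} For an answer sequence $a_1,\dots,a_t$ and $j\ge0$, define
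\[
\varphi_t(j)=\sigma^t\Pr[a_1,\dots,a_t,\ F_t=j,\ \text{free}],\qquad
\psi_t(j)=\sigma^t\Pr[a_1,\dots,a_t,\ F_t=j,\ \text{blocked}].
\]
Thus $\varphi_0(0)=1$, and all other initial values are zero. Let $\chi_t(j)=\one[j+1\in X_t]$ and $I_t(j)=\one[a_t=o_t(j)]$. The density that enters $j+1$ in move $t$ is
\[
f_t(j+1)=\chi_t(j)I_t(j)\bigl(\varphi_{t-1}(j)+\psi_{t-1}(j)\bigr),
\]
and we set $f_t(0)=0$. The rules of the game give
\begin{align}
\varphi_t(j)&=\bigl(1-\chi_t(j)I_t(j)\bigr)\varphi_{t-1}(j)+(1-q)f_t(j),\label{eq:phi}\\
\psi_t(j)&=\bigl(1-\chi_t(j)/\sigma\bigr)\psi_{t-1}(j)+qf_t(j).\label{eq:psi}
\end{align}
Indeed, if $\chi_t(j)=0$, the state stays and the answer is uniform. If $\chi_t(j)=1$, a free state gives a uniform answer and advances exactly when $I_t(j)=1$. A blocked state then advances with probability $1/\sigma$, with answer $o_t(j)$, and otherwise stays and gives a uniform answer.

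Define
\[
U_t(j)=\sum_{i\ge j}\bigl(\varphi_t(i)+\psi_t(i)\bigr),\qquad
S_t(j)=\sum_{\ell\le t}f_\ell(j),\qquad
\kappa_t(j)=\sum_{\ell\le t}\chi_\ell(j),
\]
\[
N_t(j)=\sum_{\ell\le t}\sum_{i\ge j}\chi_\ell(i)\bigl(I_\ell(i)-1/\sigma\bigr)\psi_{\ell-1}(i).
\]
By~\eqref{eq:phi} and~\eqref{eq:psi}, move $t$ changes $\varphi(i)+\psi(i)$ by $f_t(i)-f_t(i+1)+\chi_t(i)(I_t(i)-1/\sigma)\psi_{t-1}(i)$. Summing over $i\ge j$ and over the moves yields
\begin{equation}\label{eq:flow}
U_t(0)=1+N_t(0),\qquad U_t(j)=S_t(j)+N_t(j)\quad\text{for }j\ge1.
\end{equation}
Since $1-1/\sigma\ge1/2$, equation~\eqref{eq:psi} also gives
\begin{equation}\label{eq:sandwich}
q\,2^{-\kappa_t(j)}S_t(j)\le\psi_t(j)\le q\,S_t(j).
\end{equation}

\emph{The terms $N_t(j)$ are small.} Let $\Pr_0$ and $\E_0$ refer to independent uniform answers. Then $U_t(0)$ is the likelihood ratio of the first $t$ answers with respect to $\Pr_0$. Under $\Pr_0$, each $N_t(j)$ is a martingale in $t$, and it vanishes for $j>T$.

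Let $\zeta=T^{-1/8}$, and let $\tau$ be the first $t$ such that $|N_t(j)|>\zeta$ for some $j$. For $t<\tau$, equation~\eqref{eq:flow} gives $U_t(0)\le2$ and $S_t(j)\le U_t(0)+\zeta\le3$. Hence $\psi_t(j)\le3q$ by~\eqref{eq:sandwich}. As $|X_t|\le b$, every increment of every $N(j)$ up to time $\tau$ is at most $3bq$ in absolute value. Azuma's inequality for the stopped martingales and a union bound give
\[
{\Pr}_0[\tau\le T]\le2(T+1)\exp\Bigl(-\frac{\zeta^2}{18b^2q^2T}\Bigr)=2(T+1)\exp\Bigl(-\frac{T^{1/4}}{18b^2}\Bigr).
\]
Since $U_\tau(0)\le2+3b$, it follows that
\begin{equation}\label{eq:tau}
\Pr[\tau\le T]=\E_0\bigl[U_\tau(0)\one[\tau\le T]\bigr]=O(1/T).
\end{equation}

\emph{Little density travels far.} Let $m=\lceil8bT/\log T\rceil$, and consider an answer sequence with $\tau>T$. For $1\le j\le m$, equation~\eqref{eq:flow} gives $S_T(j)\ge U_T(j)-\zeta\ge U_T(m)-\zeta$. Since $\sum_j\kappa_T(j)\le bT$, convexity gives
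\[
\sum_{j=1}^m2^{-\kappa_T(j)}\ge m2^{-bT/m}\ge mT^{-1/8}.
\]
If $U_T(m)\ge\zeta$, these bounds and~\eqref{eq:sandwich} imply
\[
2\ge U_T(0)\ge\sum_{j=1}^m\psi_T(j)\ge qmT^{-1/8}\bigl(U_T(m)-\zeta\bigr).
\]
In every case, therefore, $U_T(m)\le\zeta+2T^{1/8}/(qm)=O(T^{-1/8}\log T)$. Together with~\eqref{eq:tau}, we obtain
\[
\Pr[F_T\ge m]\le\Pr[\tau\le T]+\E_0\bigl[U_T(m)\one[\tau>T]\bigr]=O(T^{-1/8}\log T).
\]
As $F_T\le T$, we conclude that $\E[F_T]\le m+T\Pr[F_T\ge m]=O(T/\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the adversary of Lemma~\ref{lem:simulation} with $T=\lfloor\sqrt{\min\{n,1/\eps\}}\rfloor$. Since $F_t\le t$, the probability of finishing is zero for $t<n$. So let $t\ge n$. If $T=1$, then $\Lambda<6$ and the claim holds for every $C\ge3$.

Now let $T\ge2$, so that $\log T=\Theta(\log\Lambda)$. By~\eqref{eq:tv}, the noise values of an epoch are within total variation distance $Ts\eps$ of uniform ones. This changes the expected increase of the frontier by at most $T^2s\eps\le s$. By Lemma~\ref{lem:epoch}, the expected increase per epoch is still $O(T/\log T)$. As $t\ge T$,
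\[
\E[F_t]\le\lceil t/T\rceil\cdot O(T/\log T)=O(t/\log\Lambda).
\]
Markov's inequality gives $\Pr[F_t\ge n]\le Ct/(n\log\Lambda)$. Taking $t=\lfloor n\log\Lambda/(2C)\rfloor$ gives the bound on the expectation.
\end{proof}

\subsection{Assignments versus Rounds}

Finally, we show that in the original setting, the linear runtime in Theorem~\ref{thm:upper} cannot be replaced by any function of the depth. The \emph{star} consists of $N=n-1$ initial tasks $u_1,\dots,u_N$ and one final task $f$ that depends on all of them.

\begin{theorem}[Stars]\label{thm:star}
Suppose that workers are independently adversarial with probability $\beta>0$. There is an adversary against which every $(1,1)$-schedule for the star finishes within $\rho$ rounds and $t$ assignments with probability at most
\[
\binom{N+\rho}{\rho}\exp\bigl(-N\beta^{t/N}\bigr).
\]
In particular, for all constants $\beta>0$ and $C$, there is an $\alpha>0$ such that the probability of finishing within $\alpha n$ rounds and $Cn$ assignments is exponentially small in $n$.
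\end{theorem}
\begin{proof}
Let $j_\ell$ be the least $j$ such that no honest worker was assigned to $u_j$ before round $\ell$, and let $j_\ell=N+1$ if there is no such $j$. The adversarial workers follow the protocol with one exception: in a round $\ell$ with $j_\ell\le N$, they do not send the output of $u_{j_\ell}$ to workers of $f$. A worker of $f$ has only one assignment, so none of them collects all its inputs while $j_\ell\le N$. The schedule therefore cannot finish before every $u_i$ has had an honest worker.

Fix the coins of the protocol. The first $\rho$ rounds, as the supervisor sees them, are then determined by the nondecreasing sequence $(j_1,\dots,j_\rho)$. There are $\binom{N+\rho}{\rho}$ such sequences. Each of them fixes which of the first $t$ assignments go to which task. Suppose that $k_i$ of them go to $u_i$. For this fixed allocation, the probability that every $u_i$ gets an honest worker is
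\[
\prod_{i=1}^N(1-\beta^{k_i})\le\exp\Bigl(-\sum_{i=1}^N\beta^{k_i}\Bigr)\le\exp\bigl(-N\beta^{t/N}\bigr),
\]
by convexity. A union bound over the sequences proves the first claim. For $\rho\le\alpha n$ and small $\alpha$, the binomial coefficient is $\exp(O(\alpha\log(1/\alpha))\,n)$, which gives the second.
\end{proof}

\section{Conclusion}

A supervisor can get by with linearly many assignments exactly when the honest fraction exceeds $(b+1)^{-r}$. The logarithmic redundancy of~\cite{AHKSW} is thus necessary if each worker has one assignment and honest workers are not a majority. For every constant $\beta<1$, it becomes unnecessary once workers may check a sufficiently large constant number of tasks.

Three questions remain open. First, for $r\ge2$ our supervisor keeps exponentially many weights, and we do not know whether the threshold can be reached in polynomial time on all task graphs. Second, Theorem~\ref{thm:star} uses a task of large indegree. On graphs of bounded degree, $O(n)$ assignments might be compatible with a runtime close to the depth for all $\beta<\beta^*$. Third, we have determined the dependence on $\eps$ only for paths. For general graphs, the worst-case overhead below the threshold lies between $\Omega(\log\Lambda)$ and $O(\min\{\log n,1/\eps^2\})$.

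\begin{thebibliography}{99}

\bibitem{ASB} M.~Al-Bassam, A.~Sonnino, and V.~Buterin. Fraud and data availability proofs: Maximising light client security and scaling blockchains with dishonest majorities. arXiv:1809.09044, 2018.

\bibitem{AHKSW} J.~Augustine, H.~Hillebrandt, M.~Kumar, C.~Scheideler, and J.~Werthmann. Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers. In \emph{PODC}, 2026. arXiv:2605.14784.

\bibitem{ASW} J.~Augustine, C.~Scheideler, and J.~Werthmann. Supervised distributed computing. In \emph{Euro-Par}, 2025. arXiv:2503.11600.

\bibitem{EK} E.~Emamjomeh-Zadeh and D.~Kempe. A general framework for robust interactive learning. In \emph{NeurIPS}, 2017. arXiv:1710.05422.

\bibitem{EKMS} E.~Emamjomeh-Zadeh, D.~Kempe, M.~Mahdian, and R.~E. Schapire. Interactive learning of a dynamic structure. In \emph{ALT}, 2020.

\bibitem{GH} M.~Ghaffari and B.~Haeupler. Optimal error rates for interactive coding II: Efficiency and list decoding. In \emph{FOCS}, 2014.

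\bibitem{HW98} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem{HW01} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1, 2001.

\bibitem{HMP} M.~Hirt, U.~Maurer, and B.~Przydatek. Efficient secure multi-party computation. In \emph{ASIACRYPT}, 2000.

\bibitem{Hughes} B.~L. Hughes. The smallest list for the arbitrarily varying channel. \emph{IEEE Transactions on Information Theory}, 43, 1997.

\bibitem{KRS} K.~M. Konwar, S.~Rajasekaran, and A.~A. Shvartsman. Robust network supercomputing with unreliable workers. \emph{Journal of Parallel and Distributed Computing}, 75, 2015.

\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{Novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

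\bibitem{Pelc} A.~Pelc. Searching games with errors---fifty years of coping with liars. \emph{Theoretical Computer Science}, 270, 2002.

\end{thebibliography}

\end{document}
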